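# TAILS AND OBSERVATION TIME IN BIDIMENSIONAL RANDOM EFFECT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We observe $N$ stationary diffusions with drift $\phi_1-\phi_2x$ on $[0,T]$, where $(\phi_1,\phi_2)$ is a possibly unbounded random effect. First, for the Ornstein-Uhlenbeck model, we give a moment condition under which the random effect is estimated with risk $O(1/T)$. It exceeds the integrability of the inverse Fisher information by a logarithm, and this logarithm cannot be weakened: without it, every estimator may have infinite risk for every $T$. Secondly, for the Ornstein-Uhlenbeck and Cox-Ingersoll-Ross models, we find the minimax $L^2$-rate for the density of the random effects over anisotropic Nikolskii classes with moment constraints, when $T$ is at least a positive power of $N$. This gives the exact order of the time needed to reach the rate of direct observations.

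**AMS Subject Classification** 62M05, 62G07, 62C20

**Keywords** Density estimation, lower bounds, mixed-effects models, moment conditions, stochastic differential equations.

## 1. INTRODUCTION

In a stochastic differential equation with random effects, each subject has its own drift parameter. How well a trajectory reveals this parameter depends on the parameter itself, so some subjects are much less informative than others. We study what they cost.

Nonparametric estimators of the density of a scalar random effect were built by Comte *et al.* (2013) and Dion (2016); see the review of Delattre (2020). Plug-in estimators for autoregressive panels are studied by Leipus *et al.* (2015) and Okui and Yanagi (2018). For Poisson mixtures, Fathallah (2026) studies minimax rates in both the panel size and the exposure. For one Cox-Ingersoll-Ross path, Ben Alaya *et al.* (2025) obtain risks of order $1/T$ over compact parameter sets.

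The closest work is Dion and Genon-Catalot (2015), cited below as [DG]. Their two key examples have the form

$$dX_j(t)=(\phi_{j,1}-\phi_{j,2}X_j(t))\,dt+\sigma(X_j(t))\,dW_j(t),\qquad j=1,\dots,N. \tag{1}$$

Under moment assumptions, they estimate $\phi_j$ with risk $O(1/T)$. They also estimate its density $f$, of smoothness $(\beta_1,\beta_2)$, at the rate $N^{-1/s}$ of direct observations, where

$$s=1+\frac1{2\beta_1}+\frac1{2\beta_2},\qquad\text{provided that}\quad T\ge N^{1+1/(s\beta_1)}+N^{1+1/(s\beta_2)}. \tag{2}$$

They give no lower bound, and their simulations suggest that the moment assumptions can be relaxed. We examine how far each result can go.

For the random effects of the Ornstein-Uhlenbeck model, the natural guess is that an integrable asymptotic variance, $\mathbb E[\phi_1^2/\phi_2+\phi_2]<\infty$, gives the rate $1/T$. This is false, even if $f$ is known. The term $\phi_1^2/\phi_2$ has to be multiplied by $\log(e+|\phi_1|/\phi_2)$.

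For the density, in both models, assume that $\mathbb E[|\phi_1|^p+\phi_2^q+\phi_2^{-r}]$ is bounded, with $p,q>0$ and $r\ge0$. We prove that the minimax risk is $O(N^{-1/s})$ if and only if $T$ is at least of order

$$T_N^*=\frac1{\log N}\,\max\Big\{N^{\frac1{s\beta_1}+\frac1p+\frac1{2\max(r,\,s\beta_2)}},\ N^{\frac1{s\beta_2}+\frac1{2q}}\Big\}. \tag{3}$$

For $\beta_1=\beta_2=2$ and the exponents $p=6$, $r=10$ of [DG], with $q=4$, this is $N^{11/20}/\log N$, whereas (2) requires $N^{4/3}$.

Some of our tools are classical. The density estimator extends Gaussian deconvolution (Stefanski and Carroll, 1990; Delaigle and Meister, 2008) to a martingale noise. Its lower bound uses moment matching, as in Lepski *et al.* (1999), here along rays of the parameter space. The logarithm for the random effects has the same origin as in the constrained risk inequality of Brown and Low (1996).

Section 2 sets the framework. Sections 3 and 4 treat the random effects and their density. Section 5 discusses the scope of the results, and proofs are gathered in Section 6.

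## 2. NOTATION AND ASSUMPTIONS

**2.1. Assumptions on the model.** The $\phi_j$ are *i.i.d.* with density $f$ on a set $\Phi$. Given $\phi_j$, the process $X_j$ is the stationary solution of (1). The subjects are independent and are observed continuously on $[0,T]$.

**Example [1]** (O-U). $\sigma(x)=1$ and $\Phi=\mathbb R\times(0,\infty)$.

**Example [2]** (C-I-R). $\sigma(x)=\sqrt x$ and $\Phi=(1/2,\infty)\times(0,\infty)$.

A known constant factor in $\sigma$ is removed by rescaling $X$ and $\phi_1$. In Example [2] we keep the whole Feller domain, while [DG] need $\phi_1>2$.

**2.2. Notation for estimation.** We omit $j$ when possible. A fixed value of $\phi$ is written $\varphi=(a,\theta)$, and $\mathbb P_\varphi$ is the corresponding law of the path. The stationary mean and variance are $\mu=a/\theta$ and $v=\sigma^2(\mu)/(2\theta)$. Set

$$b(x)=\begin{pmatrix}1\\-x\end{pmatrix},\quad B=\begin{pmatrix}1&0\\-\mu&-\sqrt v\end{pmatrix},\quad D=\sigma^2(\mu)(BB^\top)^{-1}.$$

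In both examples,

$$D_{11}=\sigma^2(\mu)+2a^2/\theta\le1+4a^2/\theta,\qquad D_{22}=2\theta. \tag{4}$$

For O-U, $D$ is the inverse of the Fisher information per unit time.

We write $\|\cdot\|$ for the $L^2(\mathbb R^2)$-norm, $\|\cdot\|_n$ for the $L^n(\mathbb P_\varphi)$-norm, and $|\cdot|$ for Euclidean and operator norms. Symmetric matrices are ordered as quadratic forms. The Fourier transform is $f^*(\xi)=\int e^{i\xi\cdot\varphi}f(\varphi)d\varphi$. Constants $c,C$ may change from line to line and never depend on $N$, $T$ or $\varphi$.

## 3. RANDOM EFFECT ESTIMATION

This section concerns the O-U model.

**3.1. Definition of the estimator.** Let $\bar X=T^{-1}\int_0^TX\,dt$ and $\hat v=T^{-1}\int_0^T(X-\bar X)^2dt$. Define $\hat\phi=(\hat a,\hat\theta)$ by

$$\hat\theta=\frac1{2\hat v},\qquad \hat a=\hat\theta\bar X\,\mathbf 1_E,\qquad E=\{\hat\theta T\ge C_0\log(e+|\bar X|)\},$$

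where $C_0=2\cdot10^4$ has not been optimized. The cut-off grows with the level of the path.

**3.2. Main result.** For a nondecreasing function $\ell:[0,\infty)\to[1,\infty)$, put

$$w_\ell(\varphi)=1+\theta+\frac{a^2}\theta\,\ell\Big(\frac{|a|}\theta\Big).$$

**Theorem 1.** *Consider the O-U model.*

*(i) With $\ell(x)=\log(e+x)$, we have $\mathbb E_\varphi|\hat\phi-\varphi|^2\le Cw_\ell(\varphi)/T$ for all $\varphi\in\Phi$ and $T\ge1$.*

*(ii) If $\liminf_{x\to\infty}\ell(x)/\log x=0$, there is a density $f\in C^\infty(\Phi)$ with $\mathbb Ew_\ell(\phi)<\infty$ such that, for every $T>0$, every estimator $\tilde a$ of $\phi_1$ satisfies $\mathbb E(\tilde a-\phi_1)^2=\infty$. This includes estimators that use $f$.*

Thus $\mathbb Ew_\ell(\phi)<\infty$ guarantees the rate $1/T$ exactly when $\liminf\ell(x)/\log x>0$. For $\ell=1$, part (ii) gives an integrable inverse Fisher information together with an infinite Bayes risk. The reason is that a subject with very weak mean reversion occasionally imitates one with strong mean reversion around a high level.

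By Hölder's inequality, (i) gives the rate $1/T$ whenever $\mathbb E[|\phi_1|^p+\phi_2+\phi_2^{-r}]<\infty$ with $2/p+1/r<1$. This covers the design $\phi_1\sim\Gamma(1.8,0.8)$, $\phi_2\sim\Gamma(2,1)$, which is simulated in [DG] but lies outside their theory.

## 4. NONPARAMETRIC ESTIMATION

This section concerns both models.

**4.1. Estimator of the density.** Fix an integer $K$. Let $S=T/(K+1)$ and $I_l=(lS,(l+1)S]$ for $0\le l\le K$. For one trajectory, define

$$G_l=\frac1S\int_{I_l}bb^\top(X)\,dt,\qquad Q_0=I,\qquad Q_l=Q_{l-1}(I-G_0^{-1}G_l).$$

The matrix $G_0$ is a.s. invertible because $X$ is not constant on $I_0$. For $t\in I_l$ with $l\ge1$, let $H(t)=S^{-1}Q_{l-1}G_0^{-1}b(X(t))$. This process is predictable. Set

$$Y=\int_S^TH\,dX,\qquad\Sigma=\int_S^THH^\top\sigma^2(X)\,dt,\qquad\tilde\Sigma=\frac1S\,\sigma^2\Big(\frac1S\int_{I_0}X\,dt\Big)G_0^{-1}.$$

Since $Q_{l-1}G_0^{-1}G_l=Q_{l-1}-Q_l$, we have under $\mathbb P_\varphi$

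$$Y=\varphi-Q_K\varphi+\int_S^TH\sigma(X)\,dW. \tag{5}$$

Each block corrects the drift error left by the earlier ones, and the noise remains a martingale.

Given $h_1,h_2>0$ and $u\ge1$, let $\Xi=\{\xi:|\xi_i|\le1/h_i,\ i=1,2\}$ and

$$\mathcal A=\{\tilde\Sigma_{ii}\le uh_i^2,\ i=1,2\},\qquad\zeta(\xi)=\mathbf 1_{\mathcal A}\,\mathbf 1_{\{\Sigma\le14\tilde\Sigma\}}\exp\big(i\xi\cdot Y+\tfrac12\xi^\top\Sigma\xi\big).$$

The event $\mathcal A$ uses the first block to select the informative subjects. For $\xi\in\Xi$ we have $\xi^\top\tilde\Sigma\xi\le4u$ on $\mathcal A$, so $|\zeta(\xi)|\le e^{28u}$. The estimator is

$$\hat f(x)=\frac1{4\pi^2}\int_\Xi e^{-i\xi\cdot x}\,\frac1N\sum_{j=1}^N\zeta_j(\xi)\,d\xi. \tag{6}$$

The next bounds are uniform over the whole of $\Phi$.

**Proposition 2.** *Let $n\ge1$ be an integer, $K=4n+2$ and $\gamma(\theta)=\min\{1,(\theta T)^{-n}\}$. There is $C_n$, depending only on $n$, such that for all $\varphi\in\Phi$ and $\xi\in\Xi$,*

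$$\big|\mathbb E_\varphi\zeta(\xi)-\mathbb P_\varphi(\mathcal A)e^{i\xi\cdot\varphi}\big|\le C_ne^{29u}\gamma(\theta). \tag{7}$$

*Moreover, $\tilde\Sigma\le2D/S$ and $\Sigma\le7D/S$ on an event $\Omega_\varphi$ with $\mathbb P_\varphi(\Omega_\varphi^c)\le C_n\gamma(\theta)$.*

**4.2. Rates of convergence.** We use the smoothness class of [DG].

**Definition 3.** Let $l_i$ be the largest integer strictly below $\beta_i>0$, and let $e_1,e_2$ be the canonical basis. A function $f\in L^2(\mathbb R^2)$ belongs to $\mathcal N(\beta,R)$ if, for $i=1,2$ and all $t\in\mathbb R$,

$$\|\partial_i^{l_i}f\|\le R,\qquad\|\partial_i^{l_i}f(\cdot+te_i)-\partial_i^{l_i}f\|\le R|t|^{\beta_i-l_i}.$$

For $p,q>0$ and $r\ge0$, let $\mathcal F$ be the set of densities in $\mathcal N(\beta,R)$ that vanish outside $\Phi$ and satisfy

$$\mathbb E\big[|\phi_1|^p+\phi_2^q+\phi_2^{-r}\big]\le M.$$

We take $R$ and $M$ large enough that these constraints hold with $R/2$ and $M/2$ for some density $f_\star\in C_c^\infty(\Phi)$ that is constant and positive on a square. Let $\mathcal R_{N,T}=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2$, and set

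$$\tau_1=\frac2{\beta_1}+\frac{2s}p+\min\Big(\frac1{\beta_2},\frac sr\Big),\qquad\tau_2=\frac2{\beta_2}+\frac sq,\qquad\tau=\max(\tau_1,\tau_2),$$

with $s/0=\infty$.

**Theorem 4.** *Consider the O-U or the C-I-R model.*

*(i) For all large $N$ and $T$, the estimator (6), tuned in terms of $(\beta,p,q,r)$, satisfies*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\le C\big\{N^{-1/s}+(T\log T)^{-2/\tau}\big\}.$$

*(ii) For each $\eta>0$ there is $c>0$ such that, for all large $N$ and all $T\ge N^\eta$,*

$$\mathcal R_{N,T}\ge c\big\{N^{-1/s}+(T\log T)^{-2/\tau}\big\}.$$

**Corollary 5.** *For any sequence $T_N$, we have $\mathcal R_{N,T_N}=O(N^{-1/s})$ if and only if $\liminf T_N/T_N^*>0$, where $T_N^*=N^{\tau/(2s)}/\log N$ is given by (3).*

The exponent $\tau_1$ comes from subjects with large $|\phi_1|$ and small $\phi_2$, and $\tau_2$ from subjects with large $\phi_2$. Near the axis $\phi_2=0$, smoothness already forces $f$ to be small. Hence negative moments of order $r\le s\beta_2$ do not improve the rate, and none is needed for consistency. For $\beta=(2,2)$, $p=6$, $q=4$ and $r=0$, we get $T_N^*=N^{2/3}/\log N$.

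**Remark 6.** If the term $\phi_2^q$ is removed from the constraint, the minimax risk is bounded below by a positive constant that is independent of $N$ and $T$. The short O-U condition $\mathbb E[\phi_1^6+\phi_2^{-10}]<\infty$ in [DG] should therefore be read together with the general hypotheses of their Proposition 1, which imply $\mathbb E\phi_2^4<\infty$.

## 5. CONCLUDING REMARKS

In both problems, the limit is set by rare and poorly informative subjects. At the critical time $T_N^*$, the hardest perturbation of $f$ has mass of order $N^{-1/2}$, so it concerns about $\sqrt N$ subjects.

Theorem 1 is proved only for the O-U model. The estimator (6) is not adaptive, and we do not determine the density rate when $T$ grows more slowly than every power of $N$.

## 6. PROOFS

### 6.1. An additional result and its proof

Let $Z=(X-\mu)/\sqrt v$. Then $\sigma^2(X)=\sigma^2(\mu)(1+\kappa Z)$ and

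$$dZ=-\theta Z\,dt+\sqrt{2\theta(1+\kappa Z)}\,dW,$$

where $\kappa=0$ for O-U and $\kappa=(2a)^{-1/2}<1$ for C-I-R. The following lemma is a uniform version of a special case of Proposition 7 of [DG], with the same method of proof.

**Lemma 7.** *For $k\in\{1,2,3\}$, $n\ge2$, $S>0$ and $\varphi\in\Phi$,*

$$\Big\|\frac1S\int_0^S(Z^k-\mathbb E_\varphi Z^k)\,dt\Big\|_n\le C_n(\theta S)^{-1/2}.$$

*Proof.* The generator of $Z$ is $\theta\mathcal L$, with $\mathcal L=(1+\kappa z)\partial^2-z\partial$. Stationarity gives $\mathbb EZ^k=(k-1)(\mathbb EZ^{k-2}+\kappa\mathbb EZ^{k-1})$ for $k\ge2$. So each moment is bounded uniformly in $\varphi$, and the first three are $0,1,2\kappa$. This settles the case $\theta S\le1$.

The polynomials $P_1=z$, $P_2=z^2/2+\kappa z$ and $P_3=z^3/3+2z+2\kappa P_2$ solve $-\mathcal LP_k=z^k-\mathbb EZ^k$. By Itô's formula,

$$\theta\int_0^S(Z^k-\mathbb EZ^k)dt=P_k(Z(0))-P_k(Z(S))+\int_0^SP_k'(Z)\sqrt{2\theta(1+\kappa Z)}\,dW.$$

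The Burkholder-Davis-Gundy inequality bounds the $L^n$-norm of the right-hand side by $C_n(1+\sqrt{\theta S})$. $\square$

### 6.2. Proof of Theorem 1 (i)

• *Tail of $\hat\theta$.* Let $n\ge\theta T$ be an integer. Cut $[0,T]$ into $n$ intervals of length $d=T/n$. Let $\chi_k$ equal $-d^{-1/2}$ on the first half of the $k$th interval, $d^{-1/2}$ on its second half, and $0$ elsewhere. These functions are orthonormal and orthogonal to constants. Hence $T\hat v\ge\sum_k\Delta_k^2$, where $\Delta_k=\int X\chi_k\,dt$.

Given the past at the start of its interval, $\Delta_k$ is Gaussian. Keeping only the noise of the second half and using $\theta d\le1$, its conditional variance is at least

$$\int_0^{d/2}e^{-2}t^2d^{-1}dt\ge d^2/200.$$

So the conditional expectation of $\exp(-100\Delta_k^2/d^2)$ is at most $2^{-1/2}$. Markov's inequality gives

$$\mathbb P_\varphi(\hat\theta T\ge500n)\le\mathbb P_\varphi\Big(\sum_k\Delta_k^2\le nd^2/1000\Big)\le e^{n/10}2^{-n/2}\le e^{-n/5}.$$

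Taking $n=\lfloor y/500\rfloor$, we obtain

$$\mathbb P_\varphi(\hat\theta T\ge y)\le e^{-y/5000}\qquad\text{for }y\ge1000(1+\theta T). \tag{8}$$

In particular, $\|\hat\theta\|_4\le C(\theta+1/T)$.

• *The case $\theta T\ge1$.* We have $\hat\theta-\theta=\hat\theta(1-\hat v/v)$. Lemma 7 gives $\|1-\hat v/v\|_4\le C(\theta T)^{-1/2}$ and $\|\bar X-\mu\|_4\le C/(\theta\sqrt T)$. Since $\hat\theta\bar X-a=(\hat\theta-\theta)\mu+\hat\theta(\bar X-\mu)$, it follows that

$$\mathbb E_\varphi(\hat\theta-\theta)^2\le C\theta/T,\qquad\mathbb E_\varphi(\hat\theta\bar X-a)^2\le C(1+a^2/\theta)/T.$$

It remains to bound $a^2\mathbb P_\varphi(E^c)$, for $a\ne0$. By the Chebyshev, Markov and Jensen inequalities,

$$\mathbb P_\varphi(E^c)\le\mathbb P_\varphi(\hat\theta<\theta/2)+\mathbb P_\varphi\big(2C_0\log(e+|\bar X|)>\theta T\big)\le\frac C{\theta T}\log(e+|\mu|+\theta^{-1/2}).$$

With $y=a^2/\theta$ we have $\theta^{-1/2}=|\mu|y^{-1/2}$. The last logarithm is thus at most $\log(e+|\mu|)+y^{-1/2}$. Therefore

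$$a^2\mathbb P_\varphi(E^c)\le C\{y\log(e+|\mu|)+\sqrt y\}/T\le Cw_\ell(\varphi)/T.$$

• *The case $\theta T<1$.* Here $\mathbb E_\varphi(\hat\theta-\theta)^2\le C/T^2$ and $a^2\le a^2/(\theta T)$. On $E$ we have $|\bar X|\le\exp(\hat\theta T/C_0)$. So (8) gives

$$\mathbb E_\varphi\hat a^2\le T^{-2}\,\mathbb E_\varphi\big[(\hat\theta T)^2e^{\hat\theta T/10^4}\big]\le C/T^2.$$

As $T\ge1$, the result follows. $\square$

### 6.3. Proof of Theorem 1 (ii)

Choose $x_n\ge2$ such that $\ell_n:=\ell(2x_n)\le n^{-8}\log x_n$. Put $\vartheta_n=(\ell_n\log x_n)^{1/2}$ and $a_n=\vartheta_nx_n$. Then

$$n^4\ell_n\le\vartheta_n\le n^{-4}\log x_n.$$

Consider the points $\varphi_n=(0,x_n^{-2})$ and $\varphi_n'=(a_n,\vartheta_n)$. Their initial laws are Gaussian, with mean and variance $(0,x_n^2/2)$ and $(x_n,1/(2\vartheta_n))$ respectively. Girsanov's formula gives the Kullback-Leibler bound

$$\mathrm{KL}(\mathbb P_{\varphi_n'},\mathbb P_{\varphi_n})\le\log x_n+\tfrac12\log\vartheta_n+1+\tfrac T2(\vartheta_n+1).$$

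This divergence is affine in $T$, with coefficients continuous in the two parameters. We can therefore choose balls $U_n,U_n'\subset\Phi$ centred at $\varphi_n,\varphi_n'$, of radius at most $1/4$ and independent of $T$, such that:

- $w_\ell\le3$ on $U_n$, and $w_\ell\le4\vartheta_nx_n^2\ell_n$ on $U_n'$;
- $\mathrm{KL}(\mathbb P_{\varphi'},\mathbb P_\varphi)\le\log x_n+2(1+T)\vartheta_n$ for all $\varphi\in U_n$, $\varphi'\in U_n'$ and $T>0$.

Let $f$ be a sum of smooth bumps, with mass $m_n=cn^{-2}$ in $U_n$ and mass $m_n'=m_n/(\vartheta_nx_n^2\ell_n)$ in $U_n'$, where $c$ normalizes $f$. The sum is locally finite in $\Phi$, and $\mathbb Ew_\ell(\phi)<\infty$.

Fix $T$ and an estimator $\tilde a$. The other trajectories are independent of $(\phi,X)$, so they only randomize $\tilde a$. Let $P_n$ and $P_n'$ be the laws of the data when $\phi$ is drawn from the normalized bumps in $U_n$ and $U_n'$. By convexity, $\mathrm{KL}(P_n',P_n)\le(1+o(1))\log x_n$.

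Put $F_n=\{\tilde a>a_n/2\}$. If $P_n'(F_n)<3/4$, the risk is at least $\frac14m_n'(a_n/4)^2$. Otherwise, the inequality

$$P_n'(F_n)\log\frac1{P_n(F_n)}\le\mathrm{KL}(P_n',P_n)+\log2$$

gives $P_n(F_n)\ge x_n^{-3/2}$ for large $n$. The risk is then at least $m_nx_n^{-3/2}(a_n/4)^2\ge m_n'(a_n/4)^2$.

In both cases, for all large $n$, the risk is at least

$$\frac{m_n'a_n^2}{64}=\frac{c\,\vartheta_n}{64\,n^2\ell_n}\ge\frac{cn^2}{64}.$$

Hence it is infinite. $\square$

### 6.4. Proof of Proposition 2

If $\theta S\le20^4$, take $\Omega_\varphi=\emptyset$ and use $|\zeta|\le e^{28u}$. Otherwise put $\rho=(\theta S)^{-1/4}\le1/20$. Let $\Omega_\varphi$ be the event that, on each block $I_l$, the averages of $Z,Z^2,Z^3$ are within $\rho$ of their expectations. Lemma 7 with exponent $4n$ gives $\mathbb P_\varphi(\Omega_\varphi^c)\le C_n(\theta S)^{-n}$.

• *Matrix bounds on $\Omega_\varphi$.* Write $\mathbf z=(1,Z)^\top$, so that $b(X)=B\mathbf z$. Define

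$$\Gamma_l=\frac1S\int_{I_l}\mathbf z\mathbf z^\top dt,\qquad\Lambda_l=\frac1S\int_{I_l}\mathbf z\mathbf z^\top(1+\kappa Z)\,dt.$$

Then $G_l=B\Gamma_lB^\top$ and $Q_l=(B^\top)^{-1}\tilde Q_lB^\top$, where $\tilde Q_l=(I-\Gamma_0^{-1}\Gamma_1)\cdots(I-\Gamma_0^{-1}\Gamma_l)$. On $\Omega_\varphi$,

$$|\Gamma_l-I|\le2\rho,\qquad|\Gamma_0^{-1}|\le\tfrac{10}9,\qquad|\tilde Q_l|\le(5\rho)^l\le4^{-l},\qquad|\Lambda_l|\le\mathrm{Tr}\,\Lambda_l\le5.$$

Consequently,

$$\Sigma=\frac{\sigma^2(\mu)}S(B^\top)^{-1}\Big[\sum_{l=1}^K\tilde Q_{l-1}\Gamma_0^{-1}\Lambda_l\Gamma_0^{-1}\tilde Q_{l-1}^\top\Big]B^{-1}\le\frac{7D}S.$$

Also $\tilde\Sigma=S^{-1}\sigma^2(\mu)(1+\kappa\bar Z)(B^\top)^{-1}\Gamma_0^{-1}B^{-1}$, where $\bar Z$ is the average of $Z$ on $I_0$. So $D/(2S)\le\tilde\Sigma\le2D/S$, and hence $\Sigma\le14\tilde\Sigma$.

• *The residual drift.* We have $B^\top\varphi=(0,-\theta\sqrt v)^\top$ and $|B^{-1}\xi|^2=\xi^\top D\xi/(2\theta v)$. On $\Omega_\varphi\cap\mathcal A$ we also have $\xi^\top D\xi\le8uS$. Thus, on this event,

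$$|\xi\cdot Q_K\varphi|\le2(5\rho)^K\sqrt{u\theta S}=2\cdot5^K\sqrt u\,(\theta S)^{-n}. \tag{9}$$

• *The martingale.* Let $\mathcal M(t)=\int_S^t\xi\cdot H\,\sigma(X)dW$. Let $t_*$ be the first time at which $\langle\mathcal M\rangle$ exceeds $56u$, capped at $T$. Put

$$\mathcal E=\exp\big(i\mathcal M(t_*)+\tfrac12\langle\mathcal M\rangle(t_*)\big).$$

This is the terminal value of a martingale that starts from $1$ at time $S$ and is bounded by $e^{28u}$. Since $\mathcal A$ is determined at time $S$, we get $\mathbb E_\varphi[\mathbf 1_{\mathcal A}\mathcal E]=\mathbb P_\varphi(\mathcal A)$.

On $\Omega_\varphi\cap\mathcal A$ we have $t_*=T$, and (5) gives $\zeta(\xi)=e^{i\xi\cdot\varphi}e^{-i\xi\cdot Q_K\varphi}\mathcal E$. By (9),

$$\big|\zeta(\xi)-\mathbf 1_{\mathcal A}e^{i\xi\cdot\varphi}\mathcal E\big|\le e^{28u}\big\{2\,\mathbf 1_{\Omega_\varphi^c}+C_n\sqrt u\,(\theta S)^{-n}\big\}.$$

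Taking expectations proves (7). $\square$

### 6.5. Proof of Theorem 4 (i)

For small $\delta>0$, define $\lambda=\log(1/\delta)$ and

$$h_i=\delta^{1/\beta_i},\quad m=\delta^s=\delta\sqrt{h_1h_2},\quad A=m^{-1/p},\quad\Theta=m^{-1/q},\quad\epsilon=\max(h_2,m^{1/r}), \tag{10}$$

where $m^{1/0}=0$. These scales satisfy

$$A^2/(\epsilon h_1^2)=\delta^{-\tau_1},\qquad\Theta/h_2^2=\delta^{-\tau_2}. \tag{11}$$

We show that the risk is at most $C\delta^2$ as soon as

$$Nm^2\ge1\qquad\text{and}\qquad T\ge C_1\delta^{-\tau}/\lambda, \tag{12}$$

for a constant $C_1\ge1$ chosen below. This suffices, because $\delta=\max\{N^{-1/(2s)},C_2(T\log T)^{-1/\tau}\}$ satisfies (12) when $C_2$ is a large constant and $N,T$ are large. Take $n=\lceil2\beta_1(s+1)\rceil$ and $K=4n+2$.

• *Exceptional subjects.* Let $\mathcal C=\{|a|\le\sqrt A,\ \epsilon\le\theta\le\sqrt\Theta\}$. We claim that, for some $c_0\in(0,1)$ depending only on $(\beta,p,q,r)$,

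$$\mathbb E\gamma(\phi_2)\le Cm\delta^{c_0},\qquad\mathbb P(\phi\notin\mathcal C)\le C\delta^{c_0}. \tag{13}$$

Put $\epsilon'=\epsilon h_1/A^2$. By (11) and (12), $\epsilon'T\ge1/(h_1\lambda)\ge\delta^{-1/(2\beta_1)}$. Hence

$$\mathbb E\gamma(\phi_2)\le m\delta+\mathbb P(\phi_2<\epsilon'),\qquad\mathbb P(\phi\notin\mathcal C)\le2M\sqrt m+\mathbb P(\phi_2<\epsilon).$$

If $\epsilon=m^{1/r}$, then $r>0$, and Markov's inequality gives $\mathbb P(\phi_2<\epsilon')\le Mmh_1^r$ and $\mathbb P(\phi_2<\epsilon)\le Mm$.

If $\epsilon=h_2$, Property 9 (Appendix) and the Cauchy-Schwarz inequality give, for all $x,t>0$,

$$\mathbb P(\phi_2<t)\le Mx^{-p}+R\sqrt{2xt}\,t^{\beta_2}.$$

For $(x,t)=(A^2,\epsilon')$, this is at most $Mm^2+\sqrt2Rmh_1^{\beta_2}$. For $(x,t)=(1/\delta,h_2)$, it is at most $M\delta^p+R\sqrt{2\delta}$. This proves (13).

We now fix $u=c_0\lambda/56$ and $C_1=560(K+1)/c_0$. Note that $e^{56u}=\delta^{-c_0}$.

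• *Bias.* Let $\mathcal G=\{|a|\le A,\ \epsilon\le\theta\le\Theta\}$. For $\varphi\in\mathcal G$, relations (4), (11) and (12) give

$$2D_{ii}/S\le10(K+1)\lambda h_i^2/C_1=uh_i^2.$$

So $\Omega_\varphi\subset\mathcal A$ and $\mathbb P_\varphi(\mathcal A^c)\le C\gamma(\theta)$ on $\mathcal G$. Markov's inequality also gives $\mathbb P(\phi\notin\mathcal G,\ \phi_2\ge h_2)\le3Mm$. Integrating (7) against $f$ and using (13), we obtain, uniformly on $\Xi$,

$$\mathbb E\zeta(\xi)-f^*(\xi)=-\int_{\{\theta<h_2\}}e^{i\xi\cdot\varphi}\,\mathbb P_\varphi(\mathcal A^c)f(\varphi)\,d\varphi+O(m).$$

By Plancherel's identity and Property 9, the integral has $L^2$-norm at most $2\pi Rh_2^{\beta_2}=2\pi R\delta$. The remainder has squared $L^2(\Xi)$-norm at most $Cm^2/(h_1h_2)=C\delta^2$. Property 9 also gives $\int_{\Xi^c}|f^*|^2\le C\delta^2$. Therefore $\|\mathbb E\hat f-f\|^2\le C\delta^2$.

• *Variance.* For $\varphi\in\mathcal C$ and small $\delta$,

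$$D_{11}/(Sh_1^2)\le C\lambda/A\le1,\qquad D_{22}/(Sh_2^2)\le C\lambda/\sqrt\Theta\le1.$$

On $\Omega_\varphi$ this gives $\xi^\top\Sigma\xi\le28$ for $\xi\in\Xi$. By (13),

$$\mathbb E|\zeta(\xi)|^2\le e^{28}+e^{56u}\{\mathbb P(\phi\notin\mathcal C)+C\,\mathbb E\gamma(\phi_2)\}\le C.$$

The integrated variance is thus at most $C/(Nh_1h_2)=C\delta^2/(Nm^2)\le C\delta^2$. $\square$

### 6.6. Proof of Theorem 4 (ii)

A trajectory determines the ratio $a/\theta$ much better than the position of $\varphi$ on its ray. The next lemma quantifies how slowly the law changes along a ray.

**Lemma 8.** *In either model, let $a\ge2$, and let $\Psi$ be a functional of the path with $|\Psi|\le1$. The map $\alpha\mapsto\mathbb E_{\alpha\varphi}\Psi$ extends to a holomorphic function $F$ on $\{|z-1|<1/4\}$, and*

$$|F(z)|\le C\exp(2\theta T|z-1|^2)$$

*with an absolute constant $C$.*

*Proof.* Let $\psi(x)=\int_\mu^x(a-\theta y)\sigma^{-2}(y)dy\le0$, and let $J(z)=\int e^{2z\psi}\sigma^{-2}dx$, integrated over the state space. The stationary density under $\alpha\varphi$ is $e^{2\alpha\psi}/(\sigma^2J(\alpha))$.

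For O-U, $J(z)=\sqrt{\pi/(\theta z)}$. For C-I-R, $J(z)=e^\omega\omega^{-\omega}\Gamma(\omega)$ with $\omega=2az$. By Binet's formula, the latter equals $\sqrt{2\pi/\omega}\,e^{\varepsilon(\omega)}$ with $|\varepsilon(\omega)|\le1/(12\,\mathrm{Re}\,\omega)$. In both cases, $|J(z)|/J(1)$ lies between two positive absolute constants for $|z-1|\le1/2$.

Put $U=\int_0^T\psi'(X)dX$, $V=\int_0^T(\sigma\psi')^2(X)dt$ and

$$L_z=\frac{J(1)}{J(z)}\exp\Big\{2(z-1)\psi(X(0))+(z-1)U-\tfrac12(z^2-1)V\Big\}.$$

For real $\alpha\in(3/4,5/4)$, $V$ is finite under both $\mathbb P_\varphi$ and $\mathbb P_{\alpha\varphi}$, so $L_\alpha=d\mathbb P_{\alpha\varphi}/d\mathbb P_\varphi$ (Liptser and Shiryaev, 2001, Chapter 7). For $z=\alpha+iy$ in the disc,

$$\mathbb E_\varphi|L_z|=\frac{J(\alpha)}{|J(z)|}\,\mathbb E_{\alpha\varphi}e^{y^2V/2}. \tag{14}$$

The function $\sigma^2\psi''$ equals $-\theta$ for O-U and $-a/x$ for C-I-R. In both cases $\sigma^2\psi''\ge-2\theta-(\sigma\psi')^2/a$. Under $\mathbb P_{\alpha\varphi}$, let $\mathcal M=\int_0^T(\sigma\psi')(X)dW$. Since $\psi\le0$ and $\alpha-1/(2a)\ge1/2$, Itô's formula gives

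$$-\psi(X(0))\ge\psi(X(T))-\psi(X(0))\ge V/2+\mathcal M-\theta T.$$

For $t=2y^2\le1/8$ we have $\mathbb E_{\alpha\varphi}[e^{-t\mathcal M-t^2V/2}\mid X(0)]\le1$ and $t-t^2\ge y^2$. Combining these facts,

$$\mathbb E_{\alpha\varphi}e^{y^2V/2}\le e^{t\theta T}\,\mathbb E_{\alpha\varphi}e^{-t\psi(X(0))}=e^{2y^2\theta T}\,\frac{J(\alpha-y^2)}{J(\alpha)}.$$

By (14), $F(z)=\mathbb E_\varphi[\Psi L_z]$ satisfies the stated bound. Finally, $L_z$ is holomorphic in $z$. By the mean value inequality, its supremum over any compact subset of the disc is integrable. So $F$ is holomorphic. $\square$

• *Location of the perturbation.* Let $k=\lceil\eta^{-1}\log T\rceil$, so that $N\le e^k$. Define $\delta$ by $\delta^\tau=1/(4000Tk)$, and use the scales (10). Set

$$(\varphi^0,\varrho)=\begin{cases}\big((4A,4\epsilon),\ h_1/A\big)&\text{if }\tau=\tau_1,\\ \big((4,4\Theta),\ h_2/\Theta\big)&\text{otherwise,}\end{cases}\qquad\mathcal Q=\varphi^0+(0,h_1)\times(0,h_2).$$

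Since $h_2\le\epsilon$, relation (11) shows that

$$\theta T\varrho^2\le5T\delta^\tau=1/(800k)\qquad\text{on }\mathcal Q. \tag{15}$$

Also $16k\varrho<1/4$ for large $T$, because $\varrho\le T^{-c}$.

Fix $\varphi\in\mathcal Q$ and $|\Psi|\le1$. By Lemma 8 and (15), the function $y\mapsto F(1+\varrho y)$ is bounded by $Ce^{0.64k}\le C2^k$ on the complex disc $|y|\le16k$. By Cauchy's estimates, it differs from its Taylor polynomial of degree $k$ by at most $C2^k8^{-k}$ on $|y|\le2k$.

Let $\nu$ be the signed measure on $\mathcal Y=\{y\in\mathbb R:1\le|y|\le2k\}$ given by Property 10 (Appendix). Taking the supremum over $\Psi$, we obtain

$$\Big\|\mathbb P_\varphi-\int\mathbb P_{(1+\varrho y)\varphi}\,\nu(dy)\Big\|_{\rm TV}\le C4^{-k}\qquad(\varphi\in\mathcal Q). \tag{16}$$

• *Two densities.* Rescale a fixed smooth density, compactly supported in $(0,1)^2$, to a density $g$ on $\mathcal Q$. Let $g_y$ be the density of $(1+\varrho y)\phi$ when $\phi$ has density $g$. For $y\in\mathcal Y$, this dilation moves the first coordinate by at least $4h_1$ if $\tau=\tau_1$, and the second by at least $4h_2$ otherwise. Hence $g_y=0$ on $\mathcal Q$.

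Write $\nu=\nu^+-\nu^-$, so that $\nu^+(\mathcal Y)=1+\nu^-(\mathcal Y)\le2$. For a small constant $c_1>0$, define the densities

$$f_0=(1-c_1m\nu^+(\mathcal Y))f_\star+c_1m\Big(g+\int g_y\,\nu^-(dy)\Big),$$

$$f_1=(1-c_1m\nu^+(\mathcal Y))f_\star+c_1m\int g_y\,\nu^+(dy).$$

Uniformly for $|y|\le2k$, and for each fixed $l\ge0$, we have $\|\partial_i^l(mg_y)\|\le C\delta h_i^{-l}$. So $mg_y$ satisfies the first condition of Definition 3 with a constant $C$. It also satisfies the second, since

$$\delta h_i^{-l_i}\min(1,|t|/h_i)\le|t|^{\beta_i-l_i}.$$

Its contribution to the moment constraint is at most $Cm(A^p+\Theta^q+\epsilon^{-r})\le3C$. Therefore $f_0,f_1\in\mathcal F$ when $c_1$ is small.

Restricting to $\mathcal Q$ gives $\|f_0-f_1\|\ge c_1m\|g\|\ge c\delta$. By (16), the two laws of the $N$ trajectories are within total variation distance $CN4^{-k}\le C(e/4)^k$, which tends to $0$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) yields

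$$\mathcal R_{N,T}\ge c\delta^2\ge c'(T\log T)^{-2/\tau}.$$

• *The term $N^{-1/s}$.* This part is classical. The trajectories are generated from the $\phi_j$ by a kernel that does not depend on $f$, so we may assume that the $\phi_j$ are observed. Take $\delta=N^{-1/(2s)}$ in (10). In the square where $f_\star$ is constant, place of the order of $1/(h_1h_2)$ disjoint rectangles with sides $h_1,h_2$. On each of them, either add or omit a rescaled smooth bump of integral zero and height $c_1\delta$.

For small $c_1$, the derivative bounds above show that all these densities belong to $\mathcal F$. Two neighbours have squared distance and $\chi^2$-divergence of order $c_1^2\delta^2h_1h_2=c_1^2/N$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives $\mathcal R_{N,T}\ge c\delta^2=cN^{-1/s}$. $\square$

### 6.7. Proofs of Corollary 5 and Remark 6

Sufficiency in Corollary 5 follows from Theorem 4 (i). For necessity, suppose that $T_N/T_N^*\to0$ along a subsequence. Replace $T_N$ by $\max(T_N,N^\eta)$ with $0<\eta<\tau/(2s)$, which can only lower the risk. Then $T_N\log T_N=o(N^{\tau/(2s)})$, and Theorem 4 (ii) gives $N^{1/s}\mathcal R_{N,T_N}\to\infty$ along the subsequence.

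For Remark 6, repeat the two-point construction with $h_1=h_2=m=1$, $\varphi^0=(4,4\Theta)$ and $\varrho=1/\Theta$, where $\Theta$ is now free. Given $N$ and $T$, choose $k$ so that $N4^{-k}$ is small. Then choose $\Theta$ so large that (15) holds and $16k\varrho<1/4$. The densities $f_0,f_1$ satisfy the remaining constraints, and their distance is bounded below by a constant. $\square$

## APPENDIX

**Property 9.** *If $f\in\mathcal N(\beta,R)$ vanishes for $\theta\le0$, then for all $t>0$,*

$$\|f\mathbf 1_{\{\theta<t\}}\|\le Rt^{\beta_2},\qquad\int_{|\xi_i|>1/t}|f^*(\xi)|^2d\xi\le Ct^{2\beta_i}.$$

*Proof.* Integrating Definition 3 $l_i$ times shows that the difference of $f$ of order $l_i+1$, with step $\pm te_i$, has norm at most $Rt^{\beta_i}$. For the step $-te_2$, this difference equals $\pm f$ on $\{0<\theta<t\}$. This gives the first bound.

By Plancherel's identity, $\int|e^{iy\xi_i}-1|^{2l_i+2}|f^*|^2d\xi\le4\pi^2R^2t^{2\beta_i}$ for $0<y<t$. The average of $|e^{iy\xi_i}-1|^{2l_i+2}$ over these $y$ is bounded below by a positive constant when $|\xi_i|>1/t$. This gives the second bound. $\square$

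**Property 10.** *For each integer $k\ge1$, there is a signed measure $\nu$ on $\mathcal Y=\{1\le|y|\le2k\}$, of total variation at most $3$, such that $\int P\,d\nu=P(0)$ for every polynomial $P$ of degree at most $k$.*

*Proof.* Let $P^*=\max_{[-2k,2k]}|P|$. For $|y|\le1$, Bernstein's inequality gives

$$|P'(y)|\le kP^*/\sqrt{4k^2-y^2}\le P^*/\sqrt3.$$

Hence $P^*\le\max_{\mathcal Y}|P|+P^*/\sqrt3$, and so $|P(0)|\le3\max_{\mathcal Y}|P|$. The Hahn-Banach and Riesz theorems provide $\nu$. $\square$
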